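\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newtheorem{theorem}{Theorem}

\title{Analysis of on-line learning\\
when every student is the moving teacher of the next}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A student that learns on-line from a moving teacher can generalize better
than that teacher. We ask whether this gain accumulates along a chain in
which each machine teaches the next. All machines receive the same inputs
and use the same constant learning rate. Only the first observes the true
teacher, which is noisy or unlearnable, and the others receive their
predecessors' outputs without added noise. For linear perceptrons and
independent examples from any nondegenerate distribution with finite fourth
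moments, there is a transition at exactly half the critical learning rate of
a single machine. Below it, the steady excess error of the $k$th machine
decays as $k^{-1/2}$, with an explicit constant. Above it, the error is
unbounded in $k$. Convergence to the best linear rule is also proven for
stationary ergodic examples, with inputs in the unit ball and any learning
rate below one. For smooth sigmoidal perceptrons with Gaussian inputs, the
$k^{-1/2}$ law is proven for every steady state of the order parameter
equations, provided that the learning rate is below the inverse of the
maximal slope.
\end{abstract}

\section{Introduction}

In on-line learning, a machine corrects its weights with one example and then
discards that example \cite{Saad}. If the learning rate is constant and the
teacher cannot be reproduced exactly, the corrections never stop. The machine
wanders around the best rule available to it, and its generalization error
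stays above the minimum.

Miyoshi and Okada \cite{MO} used such a machine as the teacher of a second
one. For linear perceptrons, they showed that this student can outperform its
moving teacher without observing the true teacher. For simple perceptrons
with sign outputs, the advantage was later found to be only temporary
\cite{UMO}. The model has also been extended to several teachers acting in
parallel \cite{MOens,HH}. In the linear version \cite{MOens}, more teachers
are beneficial when the learning rate is below one. Rings of perceptrons that
learn from their neighbors, with no true teacher, were analyzed in
\cite{MKK}.

The student of \cite{MO} also keeps moving around the true teacher. It is
therefore qualified to be the moving teacher of a third machine, and so on.
Does the improvement continue until the true teacher is recovered? No member
of this chain lowers its learning rate or averages its weights, and none
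except the first sees a true output.

Learning over generations has been studied with each teacher trained and
fixed before its student starts \cite{Furlanello}. In regularized regression,
repeating this operation eventually underfits \cite{Mobahi}. Large gains are
possible when the true outputs are mixed in with tuned weights
\cite{Pareek}, and a Bayesian chain can preserve its information when the
training sessions are lengthened \cite{CW}. To our knowledge, the long chain
of simultaneously moving teachers has not been analyzed.

In this paper, we calculate the steady states of this chain in three cases.
For linear perceptrons and independent examples, under moment and
nondegeneracy conditions, the best linear rule is recovered below half the
critical learning rate and the errors are unbounded above it. For stationary
ergodic examples with inputs in the unit ball, the best linear rule is
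recovered at every learning rate below one. In that case even averaging the
weights of a single machine generally leaves a bias \cite{GW,HCX}. Finally,
for smooth sigmoidal perceptrons in the thermodynamic limit, with the learning
rate below the inverse of the maximal slope, every student is strictly better
than its teacher in any steady state, and the excess error tends to zero. The
proofs are given in Section 3, and the conclusions are collected as Theorems
1--3 in Section 4.

\section{Model}

At time step $m$, the true teacher provides an input $x^m\in\mathbb R^N$ and
an output $y^m$. The learning machines have connection weights
$J_1,J_2,\ldots\in\mathbb R^N$ and a common output function $\phi$. We call
$J_k$ the $k$th generation. With a constant learning rate $\eta>0$, the
updates are
\begin{equation}
J_k^{m+1}=J_k^m+\eta\,(o_{k-1}^m-o_k^m)\,x^m,\qquad
o_0^m=y^m,\quad o_k^m=\phi(J_k^m\cdot x^m).
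\label{rule}
\end{equation}
For $\phi(h)=h$, the vectors $J_1$ and $J_2$ are the moving teacher and the
student of \cite{MO}. Noise in the outputs of the learning machines is added
in Section 4. A mean is denoted by $\av{\cdot}$, and $\av{y^2}<\infty$ is
assumed throughout.

In the first two cases, $\phi(h)=h$ and $N$ is finite. We assume that
$H=\av{xx^T}$ is positive definite and put
\[
A=H^{-1}\av{yx},\qquad \xi=y-A\cdot x .
\]
Thus $A$ is the best linear rule, and $\av{\xi x}=0$. The residual $\xi$
contains both the noise and the unlearnable part of the true teacher. The
initial weights are arbitrary fixed vectors.

\medskip\noindent\textbf{Case I.}
The examples are independent and identically distributed,
$\av{\|x\|^4}<\infty$, and $\Sigma=\av{\xi^2xx^T}$ is finite and positive
definite. Define $\eta_c$ by
\begin{equation}
\frac2{\eta_c}=\max_{Q=Q^T\ne0}\frac{\av{(x^TQx)^2}}{\tr(QHQ)},
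\label{etac}
\end{equation}
where $Q$ is real. This is the mean square stability limit of a single
machine \cite{DB}. We assume $\eta<\eta_c$.

\medskip\noindent\textbf{Case II.}
The sequence $(x^m,y^m)_{m\in\mathbb Z}$ is stationary and ergodic,
$\|x\|\le1$, and $\eta<2$.

\medskip\noindent\textbf{Case III.}
The function $\phi$ is bounded and of class $C^2$, with $0<\phi'\le L$ and
$\phi''$ bounded. The components of the inputs are independent
${\cal N}(0,1/N)$ variables, and the thermodynamic limit $N\to\infty$ is
treated. The true teacher has a weight $A$ with $\|A\|=\sqrt N$. Its output
$y$ is any function of $v=A\cdot x$ and an independent noise $n$. With
$\zeta\sim{\cal N}(0,1)$, put
\[
b=\av{yv},\qquad c(l)=\av{\phi'(l\zeta)},\qquad
\mu(l)=\av{\zeta\phi(l\zeta)}=l\,c(l).
\]
Note that $\mu'(l)=\av{\zeta^2\phi'(l\zeta)}>0$. We assume
$0<b<\mu(\infty)$ and define $l_*$ by $\mu(l_*)=b$. Let
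\[
\xi=y-\phi(l_*v),\qquad c_*=c(l_*),\qquad \psi_*=\av{\phi'(l_*v)^2}.
\]
We assume $\av{\xi^2}>0$. For example, when $\phi=\tanh$, these assumptions
admit every teacher with outputs $\pm1$ and $b>0$, monotonic or not, except
$y=\operatorname{sgn}v$.

\section{Theory}

\subsection{Generalization error}

Let $\Phi'=\phi$. Equation (\ref{rule}) is the gradient method for the error
$\Phi(h)-o_{k-1}h$, where $h=J_k\cdot x$. This is the matching loss
\cite{HKW}. It gives the squared error for linear outputs and the cross
entropy for logistic outputs. For independent examples, let $\epsilon_k$ be
the steady value of $\av{\Phi(h)-yh}$ minus its minimum over fixed weights.
We call $\epsilon_k$ the excess generalization error.

In Case I, writing $e_k=J_k-A$, we have
\begin{equation}
\epsilon_k=\tfrac12E_k,\qquad E_k=\av{(e_k\cdot x)^2}.
\label{Ek}
\end{equation}
In Case II, we take Eq.~(\ref{Ek}) as the definition, with the stationary
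weights and the current input.

In Case III, a weight $J$ with length $l=\|J\|/\sqrt N$ and overlap
$r=A\cdot J/N$ has the generalization error
\begin{equation}
\av{\Phi(l\zeta)}-br .
\label{loss}
\end{equation}
Since $r\le l$, the minimum is attained at $r=l=l_*$. That is, the best
weight is $l_*A$.

\subsection{Generating function for independent examples}

Let us treat Case I, first with $e_k^0=0$ for all $k$. Put $e_0=0$ and
$\Delta_k=e_k-e_{k-1}$. The polynomial
$Z^m(z)=\sum_{k\ge1}z^{k-1}e_k^m$ satisfies
\begin{equation}
Z^{m+1}=\bigl(I-\alpha\,x^m(x^m)^T\bigr)Z^m+\eta\,\xi^mx^m,
\qquad \alpha=\eta(1-z).
\label{Z}
\end{equation}
Thus the whole chain behaves as one machine with a complex learning rate
$\alpha$. Since $\av{Z^m}=0$ and $Z^m$ is independent of the $m$th example,
$G^m=\av{Z^m(Z^m)^*}$ obeys
\begin{equation}
G^{m+1}={\cal K}_\alpha G^m+\eta^2\Sigma,\qquad
{\cal K}_\alpha Q=\av{(I-\alpha xx^T)Q(I-\bar\alpha xx^T)} .
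\label{G}
\end{equation}
The map ${\cal K}_\alpha$ preserves positive semidefiniteness, so $G^m$
increases with $m$. The covariance of $(e_1,\ldots,e_k)$ obeys a recursion of
the same type and also increases. We denote the limits of $G^m$,
$\av{e_ke_k^T}$ and $\av{\Delta_k\Delta_k^T}$ by $G(z)$, $Q_k$ and $D_k$.

\paragraph{Stability.}
Put $\beta=1/\alpha$ and ${\cal M}Q=\av{(x^TQx)xx^T}$. Then
\[
I-{\cal K}_\alpha=|\alpha|^2{\cal L}_\beta,\qquad
{\cal L}_\beta Q=\bar\beta HQ+\beta QH-{\cal M}Q .
\]
The imaginary part of a Hermitian matrix $Q$ does not contribute to $x^TQx$
and can only increase $\tr(QHQ)$. Hence the ratio in Eq.~(\ref{etac}) is at
most $2/\eta_c$ for Hermitian $Q$ as well. For $\re\beta>1/\eta_c$ we obtain
\begin{equation}
\tr(Q\,{\cal L}_\beta Q)\ge2\lambda\,(\re\beta-1/\eta_c)\tr Q^2,
\label{coercive}
\end{equation}
where $\lambda$ is the smallest eigenvalue of $H$. The condition
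$\re\beta>1/\eta_c$ means that $\alpha$ lies in the open disk ${\cal D}$ with
diameter $(0,\eta_c)$.

We use the Perron--Frobenius theorem for cones \cite{BP}: a linear map
preserving positive semidefiniteness has its spectral radius as an
eigenvalue, with a positive semidefinite eigenvector. By
Eq.~(\ref{coercive}), the spectral radius of ${\cal K}_\alpha$ is therefore
less than one for $\alpha\in{\cal D}$. In this region
\begin{equation}
C(z)\equiv|1-z|^2G(z)={\cal L}_\beta^{-1}\Sigma,\qquad
\|{\cal L}_\beta^{-1}\|\le\frac1{2\lambda(\re\beta-1/\eta_c)} .
\label{C}
\end{equation}
If $\alpha\in{\cal D}$ on the whole circle $|z|=\rho$, Parseval's identity
and monotone convergence give
\begin{equation}
\sum_{k\ge1}\rho^{2k-2}Q_k=\int_{-\pi}^{\pi}G(\rho e^{i\theta})\frac{d\theta}{2\pi},
\qquad
\sum_{k\ge1}\rho^{2k-2}D_k=\int_{-\pi}^{\pi}C(\rho e^{i\theta})\frac{d\theta}{2\pi}.
\label{parseval}
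\end{equation}
Small circles qualify because $\eta<\eta_c$. Hence every $Q_k$ is finite.

The limits do not depend on the initial weights. Indeed, generation $k$ is
affected only by the first $k$ initial weights. Changing these adds to $Z^m$
a solution of the homogeneous part of Eq.~(\ref{Z}), whose mean square tends
to zero uniformly on a small circle.

\paragraph{The range $\eta_c/2<\eta<\eta_c$.}
Put $\rho_0=(\eta_c-\eta)/\eta<1$. Equation (\ref{parseval}) holds for all
$\rho<\rho_0$, so $\limsup E_k^{1/k}\le\rho_0^{-2}$. If this inequality were
strict, Minkowski's inequality would bound $G^m(-\rho_0)$ uniformly in $m$.

However, $z=-\rho_0$ gives $\alpha=\eta_c$. The map ${\cal K}_{\eta_c}$ is
self-adjoint, and it fixes any maximizer in Eq.~(\ref{etac}). It therefore
has a positive semidefinite eigenvector $P$ with eigenvalue at least one. By
Eq.~(\ref{G}), $\tr(PG^m)\ge m\eta^2\tr(P\Sigma)\to\infty$. Consequently,
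\begin{equation}
\limsup_{k\to\infty}E_k^{1/k}=\Bigl(\frac{\eta}{\eta_c-\eta}\Bigr)^2 .
\label{growth}
\end{equation}

\paragraph{The range $\eta<\eta_c/2$.}
For $|z|\le1$ and $z\ne1$, we have $\re\beta\ge1/(2\eta)$. Hence
$\re\beta-1/\eta_c\ge(1-2\eta/\eta_c)\re\beta$. By Eq.~(\ref{C}),
${\cal L}_\beta^{-1}$ and $C(z)$ are uniformly bounded, and
$G(z)=O(1/\re(1-z))$. Equation (\ref{parseval}) now gives
\[
\sum_k\rho^{2k-2}E_k=O\bigl((1-\rho)^{-1/2}\bigr),\qquad
\sum_kD_k=\int_{-\pi}^\pi C(e^{i\theta})\frac{d\theta}{2\pi}.
\]
In particular, $\liminf E_k=0$ and $\sum D_k$ converges.

For $k\ge2$, the increment of $e_k$ is $-\eta(\Delta_k\cdot x)x$. The mean
increment of $\|e_k\|^2$ vanishes in the steady state, which yields
\[
E_{k-1}-E_k=\tau(D_k),\qquad \tau(Q)\equiv\tr(HQ)-\eta\tr({\cal M}Q).
\]
Thus $E_k$ converges, its limit is zero, and
\begin{equation}
E_k=\tau(U_k),\qquad U_k\equiv\sum_{j>k}D_j .
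\label{tail}
\end{equation}

Let us calculate the rate of convergence. Summation by parts gives
\begin{equation}
(1-\rho^2)\sum_{k\ge1}\rho^{2k-2}U_k
=\int_{-\pi}^{\pi}\bigl[C(e^{i\theta})-C(\rho e^{i\theta})\bigr]\frac{d\theta}{2\pi}.
\label{abel}
\end{equation}
Set $\theta=u\sqrt{1-\rho}$ and let $\rho\uparrow1$. The two values of
$\beta$ in the integrand differ by $O((1-\rho)/\theta^2)$. By the resolvent
identity, the integrand is $O(\min(1,u^{-2}))$, so dominated convergence
applies in $u$.

For fixed $u\ne0$, we have $|\operatorname{Im}\beta|\to\infty$ at both
points. In addition, $2\eta\re\beta=1$ at $e^{i\theta}$, and
$2\eta\re\beta\to1+2/u^2$ at $\rho e^{i\theta}$. The bounded matrix $C$
satisfies
\[
\re\beta\,(HC+CH)-i\operatorname{Im}\beta\,(HC-CH)-{\cal M}C=\Sigma ,
\]
so all its limit points commute with $H$. Let ${\cal P}$ be the orthogonal
projection, for the trace inner product, onto the matrices commuting with
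$H$. On the Hermitian matrices commuting with $H$, define
\begin{equation}
{\cal B}Y={\cal P}{\cal M}(H^{-1}Y),\qquad {\cal W}=I-\eta{\cal B},\qquad
\kappa=\tr\bigl({\cal W}^{-1/2}{\cal P}\Sigma\bigr).
\label{kappa}
\end{equation}
The map ${\cal B}$ is self-adjoint for the inner product $\tr(YH^{-1}Y')$,
and its spectrum lies in $[0,2/\eta_c]$ by Eq.~(\ref{etac}). Thus ${\cal W}$
is positive definite. Since ${\cal B}$ preserves positive semidefiniteness,
the binomial series shows that $\kappa\ge\tr\Sigma>0$.

Applying ${\cal P}$ to the equation for $C$ removes the commutator. The
limits of $HC$ at the two points are therefore
\[
\eta\,{\cal W}^{-1}{\cal P}\Sigma\qquad\text{and}\qquad
\eta\,({\cal W}+2/u^2)^{-1}{\cal P}\Sigma .
\]
It follows from Eq.~(\ref{abel}) that
$\sqrt{1-\rho^2}\sum\rho^{2k-2}U_k$ converges to a matrix $X$. Using
$\tau(H^{-1}Y)=\tr({\cal W}Y)$, we find
\[
\tau(X)=\frac{\eta}{\sqrt2}\int_{-\infty}^{\infty}
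\tr\bigl[2(2+u^2{\cal W})^{-1}{\cal P}\Sigma\bigr]\frac{du}{2\pi}
=\frac{\eta\kappa}2 .
\]
Karamata's theorem \cite[XIII.5]{Feller} states that if $a_k\ge0$ is
nonincreasing and $\sqrt{1-w}\sum a_kw^k\to a$ as $w\uparrow1$, then
$\sqrt{\pi k}\,a_k\to a$. It applies to each quadratic form of $U_k$, so
$\sqrt{\pi k}\,U_k\to X$. With Eq.~(\ref{tail}), we obtain
\begin{equation}
E_k\sim\frac{\eta\kappa}{2\sqrt{\pi k}} .
\label{decay}
\end{equation}

\subsection{Steady state for dependent examples}

Next, let us treat Case II. Let $\Pi(n,m)$ be the ordered product of the
matrices $I-\eta x^j(x^j)^T$ for $m\le j<n$. Each factor fixes the vectors
orthogonal to its input and strictly shortens all others. By ergodicity, the
inputs eventually span $\mathbb R^N$. Hence, for some integer $d$, the
stationary sequence $a^j=1-\|\Pi(j+d,j)\|$ has a positive mean. Dividing a
product into blocks of length $d$ and averaging over the $d$ possible offsets
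gives
\[
\|\Pi(n,m)\|\le\exp\Bigl(-\frac1d\sum_{j=m}^{n-d}a^j\Bigr).
\]
By the ergodic theorem, $\|\Pi(0,-n)\|$ and $\|\Pi(n,\lceil n/2\rceil)\|$
decay exponentially, almost surely.

Let $f$ be a square integrable function of the example sequence, and let
$f^j$ be its time shifts. The series
\[
W^m=\eta\sum_{j<m}\Pi(m,j+1)f^jx^j
\]
converges almost surely. It is the unique stationary weight of a machine
trained on the outputs $f^j$. Define a linear map by $Tf=W^0\cdot x^0$.

Writing $p=Tf$, we have the energy relation of adaptive filtering
\cite{HSK,YS},
\[
\|W^1\|^2-\|W^0\|^2=\eta\bigl[f^2-p^2-(1-\eta\|x\|^2)(f-p)^2\bigr].
\]
Since $\eta<2$, the right side is at most $C_1f^2-C_2p^2$ for some positive
constants. Its mean therefore exists in $[-\infty,\infty)$. By the ergodic
theorem, this mean is the limit of $(\|W^n\|^2-\|W^0\|^2)/n$, which tends to
zero in probability by stationarity. Hence $Tf\in L^2$ and
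\begin{equation}
\av{f^2}-\av{(Tf)^2}=\av{(1-\eta\|x\|^2)(f-Tf)^2}.
\label{energy}
\end{equation}

Iteration now defines a stationary chain with $e_k\cdot x=T^k\xi$. Every
other solution approaches it exponentially in time, almost surely. To see
this, express the difference in generation $k$ at time $n$ as a sum over the
earlier differences in generation $k-1$, plus an initial term. Splitting the
sum at $n/2$ proves the claim by induction on $k$.

If $Tf=f$, then $W^m$ does not depend on $m$, and it is deterministic by
ergodicity. Thus the fixed points of $T$ are exactly the functions $w\cdot x$
with constant $w$. The residual $\xi$ is orthogonal to all of them.

Suppose that $\eta<1$. By Eq.~(\ref{energy}), $T$ is a contraction and
\[
(1-\eta)\sum_{k\ge0}\av{(T^k(I-T)f)^2}\le\av{f^2}.
\]
Hence $T^k\to0$ on the closure of the range of $I-T$. A contraction on a
Hilbert space has the same fixed points as its adjoint, so this closure is the
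orthogonal complement of the fixed points. It contains $\xi$, and therefore
\begin{equation}
E_k\downarrow0 .
\label{ergodic}
\end{equation}
For each fixed $m$, both $e_k^m\cdot x^m$ and $e_k^{m+1}-e_k^m$ tend to zero
in $L^2$. Thus $e_k^0\cdot x^m\to0$ in $L^2$. Since the inputs span
$\mathbb R^N$, it follows that $e_k^0\to0$ in probability.

Suppose instead that $\|x\|=1$ and $\eta\ge1$. Then Eq.~(\ref{energy}) shows
that $T$ does not decrease norms. With $E_0=\av{\xi^2}$, it also gives
\begin{equation}
E_k-E_{k-1}=(\eta-1)\av{(T^{k-1}(I-T)\xi)^2}\ge(\eta-1)\av{(\xi-T\xi)^2}.
\label{ergodicup}
\end{equation}
The last mean is positive unless $\xi=0$.

\subsection{Differential equations of order parameters and their steady states}

Finally, let us treat Case III. The order parameters are $r_k=A\cdot J_k/N$
and $q_{jk}=J_j\cdot J_k/N$. The length of generation $k$ is
$l_k=\sqrt{q_{kk}}$, and its direction cosine with $A$ is $R_k=r_k/l_k$. The
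fields $v$ and $h_k=J_k\cdot x$ are centered Gaussian variables with these
covariances, independent of $n$. Put $\delta_k=o_{k-1}-o_k$ and $t=m/N$. As
in \cite{Saad,MO}, the thermodynamic limit is described by
\begin{equation}
\frac{dr_k}{dt}=\eta\av{\delta_kv},\qquad
\frac{dq_{jk}}{dt}=\eta\av{\delta_jh_k}+\eta\av{\delta_kh_j}
+\eta^2\av{\delta_j\delta_k}.
\label{ode}
\end{equation}
We take these equations as the definition of the limiting model. A steady
state is a time independent solution for which the covariance matrix of
$(v,h_1,\ldots,h_k)$ is positive semidefinite for every $k$.

\paragraph{Existence.}
Let $\Gamma$ be the covariance matrix of $h=(v,h_1,\ldots,h_k)$, and put
$\delta=(0,\delta_1,\ldots,\delta_k)$. Equation (\ref{ode}) reads
\[
d\Gamma/dt=\av{(h+\eta\delta)(h+\eta\delta)^T}-\Gamma .
\]
Thus the continuous map $\Gamma\mapsto\Gamma+\gamma\,d\Gamma/dt$ preserves
positive semidefiniteness for $0<\gamma\le1$. Suppose that the first $k-1$
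generations are steady. Since $\phi$ is bounded,
\[
dq_{kk}/dt\le2\eta\,l_k\bigl(\mu(l_{k-1})-\mu(l_k)\bigr)+\text{const},
\]
where $\mu(l_0)$ stands for $b$. This is negative for large $l_k$. For large
$q$ and small $\gamma$, the map therefore preserves the compact convex set of
positive semidefinite extensions with $q_{kk}\le q$. Brouwer's theorem gives
a fixed point. By induction, a steady state exists for every $\eta>0$.

Below we fix any steady state. Constants $C$ may depend on it but not on the
generations.

\paragraph{Monotonicity.}
Put $c_k=c(l_k)$. Gaussian integration by parts turns $\av{\delta_kv}=0$ into
\begin{equation}
c_kr_k=b,\qquad R_k=b/\mu(l_k).
\label{curve}
\end{equation}
In particular, $l_k\ge l_*$. Write $h_k=r_kv+g_k$, where the $g_k$ are
independent of $(v,n)$, and let $V_{jk}=\av{g_jg_k}$ and $V_k=V_{kk}$. By
Eqs.~(\ref{loss}) and (\ref{curve}), $r_k$, $\epsilon_k$ and
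$V_k=l_k^2-r_k^2$ are $C^1$ functions of $l_k$ alone. Both $\epsilon$ and $V$
vanish at $l_*$, and for $l\ge l_*$,
\begin{equation}
\frac{d\epsilon}{dl}=\mu-\frac{b^2}{\mu}+\frac{b^2l\mu'}{\mu^2}>0,\qquad
\frac{d\epsilon}{dV}=\frac{c(l)}2 .
\label{deps}
\end{equation}

No $\delta_k$ vanishes almost surely. Indeed, if $\delta_k=0$ with $k\ge2$,
then $h_k=h_{k-1}$. The equation for $q_{k-1,k}$ gives
$\av{\delta_{k-1}h_{k-1}}=0$, and the equation for $q_{k-1,k-1}$ then gives
$\delta_{k-1}=0$. We descend to $y=\phi(r_1v+g_1)$. This forces $g_1=0$ and
$r_1=l_*$, contrary to $\av{\xi^2}>0$.

Define $S(l)=\langle\int_0^{l\zeta}s\phi'(s)\,ds\rangle$, so that
$S'(l)=l\mu'(l)>0$. For $k\ge2$, the equation for $q_{kk}$ gives
\begin{align}
S(l_{k-1})-S(l_k)
&=\av{\int_{h_k}^{h_{k-1}}(s-h_k)\phi'(s)\,ds}-\frac\eta2\av{\delta_k^2}
\label{S}\\
&\ge\frac12\Bigl(\frac1L-\eta\Bigr)\av{\delta_k^2}.
\label{Slower}
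\end{align}
Here we used $|s-h_k|\ge|\phi(s)-\phi(h_k)|/L$.

Assume $\eta L<1$ until the last paragraph of this subsection. Then $l_k$,
$\epsilon_k$ and $V_k$ strictly decrease, and $R_k$ strictly increases. All
lengths lie in $[l_*,l_1]$, where differences of $l$, $S$ and $V$ are
comparable.

Choose $M$ so that $\max(|h_{k-1}|,|h_k|)>M$ has probability at most $1/12$
for all $k$. By the Cauchy--Schwarz inequality, this event carries at most
half of $\av{(h_k-h_{k-1})^2}$. Since $\phi'$ is bounded below on $[-M,M]$,
we get $\av{(h_k-h_{k-1})^2}\le C\av{\delta_k^2}$. Equation (\ref{Slower})
therefore gives $\av{(g_k-g_{k-1})^2}\le C(V_{k-1}-V_k)$, and so
\begin{equation}
\av{(g_j-g_k)^2}\le C\,|j-k|\,|V_j-V_k| .
\label{smooth}
\end{equation}

\paragraph{A random walk on pairs of generations.}
Let $\bar o_k$ and $\bar\delta_k$ be the conditional means of $o_k$ and
$\delta_k$ given $(v,n)$. Put $s_{jk}=\av{\bar\delta_j\bar\delta_k}$. For
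$k\ge1$, $\bar o_k$ is the mean of $\phi(r_kv+\sqrt{V_k}\,\zeta)$ over
$\zeta$. Its derivatives with respect to $r_k$ and $V_k$ are bounded by
$L|v|$ and $\sup|\phi''|/2$. Hence
$\av{\bar\delta_k^2}^{1/2}\le C(l_{k-1}-l_k)$ for $k\ge2$, and
\begin{equation}
\sum_{j,k\ge1}|s_{jk}|<\infty .
\label{sources}
\end{equation}

Gaussian interpolation \cite{Price}, conditional on $(v,n)$, gives
\[
\av{o_jo_k}=\av{\bar o_j\bar o_k}+\psi_{jk}V_{jk},\qquad
\psi_{jk}=\int_0^1\av{\phi'(r_jv+g_j)\,\phi'(r_kv+g_k)}_\omega d\omega .
\]
In $\av{\cdot}_\omega$, the two Gaussian variables keep their variances and
have covariance $\omega V_{jk}$. Thus $0<\psi_{jk}\le L\min(c_j,c_k)$. In
addition, integration by parts gives
\[
\av{\delta_jh_k}=\av{\delta_jg_k}=c_{j-1}V_{j-1,k}-c_jV_{jk}.
\]
Terms containing $V_{0k}$ or $V_{j0}$ are understood to be zero. The equation
for $q_{jk}$ becomes
\begin{align}
d_{jk}V_{jk}={}&(c_{j-1}-\eta\psi_{j-1,k})V_{j-1,k}
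+(c_{k-1}-\eta\psi_{j,k-1})V_{j,k-1}\nonumber\\
&+\eta\psi_{j-1,k-1}V_{j-1,k-1}+\eta s_{jk},
\label{lattice}
\end{align}
where $d_{jk}=c_j+c_k-\eta\psi_{jk}$.

Consider a walk $(j_n,k_n)$ that moves from $(j,k)$ to $(j+1,k)$, $(j,k+1)$
or $(j+1,k+1)$ with the respective probabilities
\[
\frac{c_j-\eta\psi_{jk}}{d_{jk}},\qquad
\frac{c_k-\eta\psi_{jk}}{d_{jk}},\qquad
\frac{\eta\psi_{jk}}{d_{jk}} .
\]
These sum to one, and they are positive because $\eta L<1$. By induction on
$j+k$, Eq.~(\ref{lattice}) gives
\begin{equation}
d_{jk}V_{jk}=\eta\sum_{j',k'}s_{j'k'}
\Pr\bigl\{\text{the walk from }(j',k')\text{ visits }(j,k)\bigr\}.
\label{green}
\end{equation}
The numbers $c_j$ and $d_{jk}$ are bounded above and away from zero. The
first coordinate advances with probability $c_j/d_{jk}$, so the mean time
spent at any given $j$ is bounded. Equations (\ref{sources}) and
(\ref{green}) imply $\sup_j\sum_k|V_{jk}|\le C$.

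The average of $g_{k-n},\ldots,g_{k-1}$ consequently has variance at most
$C/n$. Comparing it with $g_k$ by Eq.~(\ref{smooth}), we obtain an inequality
of Nash's type \cite{Nash},
\[
V_k\le C/n+Cn\,(V_{k-n}-V_k)\qquad(1\le n<k).
\]
For $n\le K$, the interval $[K,2K]$ contains $\lfloor K/n\rfloor$ consecutive
windows of length $n$. Over one of them, $V$ drops by at most $2nV_K/K$. Take
$n=\lceil a\sqrt K\rceil$ with a sufficiently small constant $a$. For large
$K$ we get $V_{2K}\le C/\sqrt K+V_K/2$. Iteration and monotonicity give
\begin{equation}
V_k=O(k^{-1/2}).
\label{order}
\end{equation}

\paragraph{The constant.}
Equation (\ref{order}) implies that $l_k,r_k\to l_*$ and
$\bar o_k\to\phi(l_*v)$ in $L^2$. Therefore
\[
\sum_{j,k}s_{jk}=\av{\xi^2},\qquad c_k\to c_*,\qquad
\psi_{jk}\to\psi_*\quad(j,k\to\infty).
\]
Put $d_*=2c_*-\eta\psi_*$ and $\nu^2=2(1-\eta\psi_*/c_*)$. Both coordinates
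of the walk tend to infinity, so its transition probabilities converge. In
particular, $k_n/n\to c_*/d_*$ almost surely.

With $F(j)=\sum_{i<j}1/c_i$, the sequence $X_n=F(j_n)-F(k_n)$ is a
martingale, because each term has mean increment $1/d_{j_nk_n}$. Its
increments are bounded, and their conditional variances converge almost surely
to $\nu^2/(c_*d_*)$. By the martingale central limit theorem
\cite[Corollary 3.1]{HallHeyde}, $X_n/\sqrt n$ converges in law to the
centered Gaussian with that variance. Since $j_n-k_n=(c_*+o(1))X_n$, the
variable $(j_n-k_n)/\sqrt{k_n}$ converges in law to ${\cal N}(0,\nu^2)$.

For $0<\gamma<1/2$, consider the region
\[
\Lambda=\{(j,k):K\le k\le(1+\gamma)K,\ |j-k|\le\gamma\sqrt K\}.
\]
It contains $(2+o(1))\gamma^2K^{3/2}$ points. The walk can be in $\Lambda$
only during its first $CK$ steps, whatever its starting point. For a fixed
starting point, bounded convergence therefore shows that the mean number of
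visits to $\Lambda$, divided by $K$, tends to
\[
\frac{d_*}{c_*}\,I_\gamma,\qquad
I_\gamma=\int_1^{1+\gamma}\Pr\{\nu\sqrt s\,|\zeta|\le\gamma\}\,ds .
\]
Equation (\ref{sources}) allows us to sum over the starting points in
Eq.~(\ref{green}). On $\Lambda$, we have $d_{jk}\to d_*$ and
$V_{jk}=O(K^{-1/2})$ uniformly. Hence the average $\bar V$ of $V_{jk}$ over
$\Lambda$ satisfies
\begin{equation}
\lim_{K\to\infty}\sqrt K\,\bar V
=\frac{\eta\av{\xi^2}}{c_*}\,\frac{I_\gamma}{2\gamma^2}.
\label{box}
\end{equation}

It remains to compare $\bar V$ with the diagonal values, using
\[
2V_{jk}=V_j+V_k-\av{(g_j-g_k)^2}.
\]
For a fixed offset $i=j-k$, monotonicity bounds the sum of $|V_{k+i}-V_k|$
over $\Lambda$ by $|i|V_{\lfloor K/2\rfloor}\le C\gamma$. By
Eq.~(\ref{smooth}), the average of $\av{(g_j-g_k)^2}$ over $\Lambda$ is then
at most $C\gamma/\sqrt K$. Thus, for large $K$,
\[
V_{\lceil(1+2\gamma)K\rceil}-C\gamma/\sqrt K\le\bar V
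\le V_{\lfloor(1-\gamma)K\rfloor}.
\]
Let $K\to\infty$ and then $\gamma\to0$. Since
$I_\gamma/(2\gamma^2)\to1/(\nu\sqrt{2\pi})$, Eq.~(\ref{box}) yields
\begin{equation}
V_k\sim\frac{\eta\av{\xi^2}}{2\sqrt{\pi k\,c_*(c_*-\eta\psi_*)}} .
\label{nonlinear}
\end{equation}

\paragraph{Large learning rates.}
Now let $\eta>c_*/\psi_*$, and suppose that $\epsilon_k\to0$. Then
$l_k\to l_*$ and $h_k\to l_*v$ in every $L^p$ with $p<\infty$. Put
$\chi_k=\av{(h_{k-1}-h_k)^2}$, which is positive and tends to zero. Taylor
expansion of Eq.~(\ref{S}) gives
\[
S(l_{k-1})-S(l_k)=\tfrac12\av{\bigl(\phi'(l_*v)-\eta\phi'(l_*v)^2\bigr)
(h_{k-1}-h_k)^2}+o(\chi_k).
\]
This is $O(\chi_k)$, so $r_{k-1}-r_k=O(\chi_k)$. Up to $o(\chi_k)$, we may
therefore replace $h_{k-1}-h_k$ by $g_{k-1}-g_k$, which is independent of
$v$. The right side becomes $\frac12(c_*-\eta\psi_*+o(1))\chi_k$, which is
negative for large $k$. Thus $l_k$ eventually increases strictly. This
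contradicts $l_k\ge l_*$ and $l_k\to l_*$, so $\epsilon_k$ cannot tend to
zero.

\section{Results and discussion}

Equations (\ref{growth}) and (\ref{decay}) give the result for independent
examples.

\begin{theorem}
In Case I, every generation has a finite steady error, independent of the
initial weights. With $\kappa>0$ defined by Eq.~(\ref{kappa}),
\begin{align*}
\epsilon_k&\sim\frac{\eta\kappa}{4\sqrt{\pi k}}
&&\text{if }0<\eta<\eta_c/2,\\
\limsup_{k\to\infty}\epsilon_k^{1/k}&=\Bigl(\frac\eta{\eta_c-\eta}\Bigr)^2>1
&&\text{if }\eta_c/2<\eta<\eta_c.
\end{align*}
\end{theorem}

The factor one half does not depend on the distribution. Its origin is the
mode $z=-1$ in Eq.~(\ref{Z}), in which successive generations lie on opposite
sides of $A$. Each student then sees twice its own deviation, so the effective
learning rate is $2\eta$. Between $\eta_c/2$ and $\eta_c$, each machine is
stable in time, but fluctuations are amplified along the chain. This
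resembles string instability in control theory \cite{SH}.

For the inputs and the true teacher of \cite{MO}, all generations can be
obtained in closed form. Here $H=I/N$, $\Sigma=\sigma_A^2I/N$ and
$\eta_c=2N/(N+2)$, where $\sigma_A^2$ is the noise variance of the true
teacher. The matrix $G(z)$ is a multiple of $I$. With
$\tilde\eta=\eta(N+2)/N$, Eq.~(\ref{parseval}) gives, for small $w$,
\begin{equation}
\sum_{k\ge1}\epsilon_kw^{k-1}
=\frac{\eta\sigma_A^2}
{2\sqrt{(1-w)\bigl((2-\tilde\eta)^2-\tilde\eta^2w\bigr)}} .
\label{closed}
\end{equation}
Thus $\kappa=\sigma_A^2/\sqrt{1-\tilde\eta}$ for $\tilde\eta<1$. At
$\tilde\eta=1$, all generations have the same error. In the thermodynamic
limit, the chain has a transition at $\eta=1$, in addition to the divergence
at $\eta=2$ found in \cite{MO}.

Let us also add independent ${\cal N}(0,\sigma^2)$ noises to the outputs of
all learning machines in Case I. The noise of generation $i$ enters its own
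update and that of generation $i+1$ with opposite signs. Its contribution to
$e_k$ therefore has the covariance $D_{k-i+1}$, calculated with $\Sigma$
replaced by $\sigma^2H$. These contributions are uncorrelated with each other
and with the contribution of $\xi$. Since $\sum D_k$ converges for
$\eta<\eta_c/2$, the transition stays at $\eta_c/2$, and the limiting error
below it becomes finite and positive. For Gaussian inputs as above,
$C(e^{i\theta})$ is constant and
\[
\lim_{k\to\infty}\epsilon_k=\frac{\eta\sigma^2}{2(1-\tilde\eta)} .
\]
This limit does not contain $\sigma_A^2$. The chain removes the noise of the
true teacher even when it adds noise of its own.

Equations (\ref{ergodic}) and (\ref{ergodicup}) give the result for dependent
examples.

\begin{theorem}
In Case II, the chain has a unique stationary solution, and each generation
approaches it almost surely from any initial weights. If $\eta<1$, then
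$\epsilon_k\downarrow0$, and the stationary weight $J_k$ tends to $A$ in
probability. If $\|x\|=1$ and $\av{\xi^2}>0$, then
$\epsilon_k=\av{\xi^2}/2$ for $\eta=1$, and $\epsilon_k\to\infty$ for
$1<\eta<2$.
\end{theorem}

With dependent examples, the first machine generally moves around a center
different from $A$ \cite{GW,HCX}. Theorem 2 shows that its successors correct
this bias, although they never see a true output.

A simple identity relates this to known methods. Let $B_a$ be a linear machine
trained directly with learning rate $a$. Let $J$ learn from $B_a$ with rate
$a'\ne a$, and let all machines start from the same weight. Substitution in
the update rule shows that, at every time step,
\[
J=\frac{a'B_a-aB_{a'}}{a'-a}.
\]
That is, the student is the Richardson extrapolation of direct learning to
zero learning rate. For uniformly ergodic Markov data, Huo, Chen and Xie
\cite{HCX} showed that extrapolation reduces the bias to higher orders in a
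small learning rate, with the variance removed separately by averaging. The
chain removes the whole error as $k\to\infty$, at a fixed learning rate and
without a mixing condition.

Section 3.4, in particular Eqs.~(\ref{deps}) and (\ref{nonlinear}), gives the
result for nonlinear perceptrons.

\begin{theorem}
In Case III, Eq.~(\ref{ode}) has a steady state for every $\eta>0$. If
$\eta<1/L$, then in every steady state $\epsilon_k$ strictly decreases,
$l_k\downarrow l_*$, $R_k\uparrow1$, and
\[
\epsilon_k\sim\frac{\eta\av{\xi^2}}{4\sqrt{\pi k\,(1-\eta\psi_*/c_*)}} .
\]
If $\eta>c_*/\psi_*$, then $\epsilon_k$ does not tend to zero in any steady
state.
\end{theorem}

For $\eta<1/L$, the direction of the true teacher is thus recovered even when
its output function cannot be represented by the learning machines. Graded
outputs matter here. For $\phi=\operatorname{sgn}$, Eq.~(\ref{rule}) is
perceptron learning and $\mu(l)$ is constant. Equation (\ref{curve}) then
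gives every generation the same steady direction cosine, in agreement with the
temporary advantage found in \cite{UMO}. For a strictly increasing $\phi$ as
in Theorem 3, the advantage is present in the steady state and accumulates.

These results have the following limits. All three theorems concern steady
states, and they do not bound the number of examples that generation $k$
needs. Theorem 1 does not cover $\eta=\eta_c/2$ for a general distribution.
Theorem 3 leaves the range $1/L\le\eta\le c_*/\psi_*$ open, and we have not
proven that the steady states of Eq.~(\ref{ode}) are unique or attracting.

\section{Conclusion}

We have analyzed a chain in which every student is the moving teacher of the
next. For linear perceptrons with independent nondegenerate examples and no
added output noise, the steady excess error decays as $k^{-1/2}$ below half
the critical learning rate and is unbounded above it. Convergence persists for
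stationary ergodic examples when $\|x\|\le1$ and $\eta<1$. The $k^{-1/2}$ law
also holds in the steady states of the order parameter equations for smooth
sigmoidal perceptrons when $\eta<1/L$. Under these conditions, repeated
imitation at a fixed learning rate recovers the best rule that the machines
can represent.

\begin{thebibliography}{99}
\bibitem{Saad} D.~Saad (ed.), \emph{On-line Learning in Neural Networks},
Cambridge University Press (1998).
\bibitem{MO} S.~Miyoshi and M.~Okada, Analysis of on-line learning when a
moving teacher goes around a true teacher, arXiv:physics/0509050.
\bibitem{UMO} M.~Urakami, S.~Miyoshi and M.~Okada, Statistical mechanics of
on-line learning when a moving teacher goes around an unlearnable true
teacher, J. Phys. Soc. Jpn. \textbf{76} (2007).
\bibitem{MOens} S.~Miyoshi and M.~Okada, Statistical mechanics of online
learning for ensemble teachers, arXiv:physics/0601162.
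\bibitem{HH} T.~Hirama and K.~Hukushima, On-line learning of an unlearnable
true teacher through mobile ensemble teachers, arXiv:0805.1480.
\bibitem{MKK} R.~Metzler, W.~Kinzel and I.~Kanter, Interacting neural
networks, arXiv:cond-mat/0003051.
\bibitem{Furlanello} T.~Furlanello, Z.~C.~Lipton, M.~Tschannen, L.~Itti and
A.~Anandkumar, Born again neural networks, arXiv:1805.04770.
\bibitem{Mobahi} H.~Mobahi, M.~Farajtabar and P.~L.~Bartlett,
Self-distillation amplifies regularization in Hilbert space, NeurIPS (2020).
\bibitem{Pareek} D.~Pareek, S.~S.~Du and S.~Oh, Understanding the gains from
repeated self-distillation, arXiv:2407.04600.
\bibitem{CW} B.~Chazelle and C.~Wang, Self-sustaining iterated learning,
arXiv:1609.03960.
\bibitem{GW} L.~Gy\"orfi and H.~Walk, On the averaged stochastic
approximation for linear regression, SIAM J. Control Optim. \textbf{34}
(1996).
\bibitem{HCX} D.~Huo, Y.~Chen and Q.~Xie, Bias and extrapolation in Markovian
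linear stochastic approximation with constant stepsizes, arXiv:2210.00953.
\bibitem{DB} A.~D\'efossez and F.~Bach, Constant step size least-mean-square:
bias-variance trade-offs and optimal sampling distributions, arXiv:1412.0156.
\bibitem{HKW} D.~P.~Helmbold, J.~Kivinen and M.~K.~Warmuth, Relative loss
bounds for single neurons, IEEE Trans. Neural Networks \textbf{10} (1999).
\bibitem{BP} A.~Berman and R.~J.~Plemmons, \emph{Nonnegative Matrices in the
Mathematical Sciences}, SIAM (1994), Chapter 1.
\bibitem{Feller} W.~Feller, \emph{An Introduction to Probability Theory and
Its Applications}, Vol.~II, 2nd ed., Wiley (1971).
\bibitem{HSK} B.~Hassibi, A.~H.~Sayed and T.~Kailath, $H^\infty$ optimality
of the LMS algorithm, IEEE Trans. Signal Process. \textbf{44} (1996).
\bibitem{YS} N.~R.~Yousef and A.~H.~Sayed, A unified approach to the
steady-state and tracking analyses of adaptive filters, IEEE Trans. Signal
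Process. \textbf{49} (2001).
\bibitem{Price} R.~Price, A useful theorem for nonlinear devices having
Gaussian inputs, IRE Trans. Inform. Theory \textbf{4} (1958).
\bibitem{Nash} J.~Nash, Continuity of solutions of parabolic and elliptic
equations, Amer. J. Math. \textbf{80} (1958).
\bibitem{HallHeyde} P.~Hall and C.~C.~Heyde, \emph{Martingale Limit Theory
and Its Application}, Academic Press (1980).
\bibitem{SH} D.~Swaroop and J.~K.~Hedrick, String stability of interconnected
systems, IEEE Trans. Automat. Control \textbf{41} (1996).
\end{thebibliography}

\end{document}
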